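# Mind change complexity of descriptive pattern learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Schulte observed that a learner may have to withhold its conjecture in order to minimize mind changes, and they asked how large the resulting trade-off with time efficiency can be. This paper studies the question for non-erasing patterns with at most $k$ variables, over any finite alphabet with at least two letters, and for deterministic learners that conjecture only such patterns. After a string of length $n$, a learner that may wait needs fewer than $kn$ mind changes. For *descriptive* learners, which always conjecture a minimal language containing the data, we prove a dichotomy. With one variable, fewer than $4n$ mind changes suffice. With two variables, $2^{n-2}-1$ are necessary after the string $0^n$. For each fixed $k\ge3$, the number necessary after $0^n$ lies between $(k-1)^{n-o(n)}$ and $(k+1)^{n+1}$. These lower bounds do not assume computability. They extend to every learner whose convergence time is bounded by a function of the convergence time of a consistent and conservative learner. We also show that for one-variable patterns, time efficiency alone raises the optimal number of mind changes from $n-1$ to $3n/2-O(1)$.

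*Keywords:* Inductive inference; Mind change complexity; Descriptive patterns; Pattern avoidance

## 1. Introduction

Two standard measures of a learner in Gold's paradigm [7] are the time it takes to converge and the number of times it changes its mind. Luo and Schulte [13] showed that the optimal number of mind changes is the accumulation order of the learning problem. Their optimal learners *procrastinate*: they give no answer while the data leave several equally good candidates. Learners in the tradition of Angluin [1] do the opposite. They always output a *descriptive* hypothesis, one that is minimal among those containing the data. Luo and Schulte exhibited a sample of a one-variable pattern after which Angluin's algorithm needs two mind changes although one suffices. They asked how large the cost of not procrastinating can be [13, Section 7].

This paper has two goals: (1) to determine for which numbers of variables descriptive pattern learners can make polynomially many mind changes, and (2) to determine the cost of time efficiency in Luo and Schulte's example, the one-variable patterns. The table gives the optimal worst-case number of mind changes after the string $0^n$. Learners are deterministic, need not be computable, and conjecture only patterns from the class being learned.

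| Variables | Arbitrary learners | Procrastination-free learners | Descriptive learners |
|---|---|---|---|
| $1$ | $n-1$ | $3n/2-O(1)$ | $\Theta(n)$ |
| at most $2$ | $\Theta(n)$ | $\Theta(n)$ | between $2^{n-2}-1$ and $3^{n+1}$ |
| at most $k$, fixed $k\ge3$ | $\Theta(n)$ | $\Theta(n)$ | between $(k-1)^{n-o(n)}$ and $(k+1)^{n+1}$ |

The last column is our main result. To prove it, it is not enough to exhibit many incomparable patterns that can be refuted one at a time. The learner may conjecture some other pattern, whose refutation eliminates most of them at once. We must therefore control every $k$-variable language that includes an intersection of our patterns. This is an inclusion problem, and inclusion of $k$-variable patterns is undecidable for large $k$ [4]. We construct patterns for which all but finitely many of the relevant inclusions come from substitutions. A maximality argument then absorbs the exceptions into a common prefix, without identifying them.

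Previous work on descriptive patterns has mostly concerned the time needed to compute one of them [1,5,6]. Lange and Wiehagen [10] avoid this computation by giving up consistency. Lange and Zeugmann [11] studied the effect of monotonicity constraints on mind changes. Schulte, Luo and Greiner [17] found the fastest among the mind change optimal learners for Bayes nets. Kleinberg, Peale and Reingold [9] proved a trade-off between mistakes and convergence time in the different model of language generation. For descriptive learners of $k$-variable patterns, we know of no earlier separation beyond the example in [13].

Section 2 introduces the learning criteria, and Section 3 gives general bounds. Sections 4, 5 and 6 treat one, two, and three or more variables. Section 6 also gives an exponential lower bound for Angluin's maximum-length rule on unrestricted patterns.

## 2. Preliminaries: identification of pattern languages

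### 2.1. Standard concepts

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. A **pattern** $p$ is a nonempty word of variables and constants from $\Sigma$. Its language $L(p)$ consists of the strings obtained by substituting nonempty strings for the variables. We write PATTERN for the class of all patterns, and $P_k$ for those with at least one and at most $k$ distinct variables. The same symbols denote the corresponding language collections. If $x$ is the only variable of $p$, then $p(z)$ is the result of substituting $z$ for $x$. A **factor** of a word is a contiguous subword, and $\subset$ denotes proper inclusion.

We use the following facts from [1]. If $L(p)\subseteq L(q)$, then $|p|\ge|q|$. If moreover $|p|=|q|$, then $p$ arises from $q$ by substituting single symbols for variables. In particular, patterns with the same language agree up to renaming.

A **text** for $L$ is an infinite sequence of strings and pause symbols $\#$ whose strings are exactly those of $L$. We assume that texts begin with a string. A **data sequence** for a collection $\mathcal L$ is a nonempty finite initial segment $\sigma$ of a text for a member of $\mathcal L$. A language is **consistent** with $\sigma$ if it contains all strings in $\sigma$, and **refuted** otherwise. The consistent members of $\mathcal L$ form the set $\mathcal L|\sigma$.

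A **learner** $\Psi$ maps data sequences to $\mathcal L\cup\{?\}$. Its **convergence time** on a text for $L$ is the least $t$ such that it outputs $L$ on all initial segments of length at least $t$. All learners below are required to **identify** $\mathcal L$, that is, to have finite convergence time on every text for a member of $\mathcal L$. A **mind change** occurs when an output other than ? is followed by a different output. We write $\mathrm{MC}_{\mathcal L}(\sigma)$ for the least worst-case number of mind changes that a learner can achieve after $\sigma$.

Each string belongs to only finitely many pattern languages. For collections with this property, Luo and Schulte prove the following [13, Lemma 3.1, Theorem 3.1, Proposition 6.1].

- The **accumulation order** of $L$ is the largest $m$ such that $\mathcal L$ contains a chain $L\subset L_1\subset\dots\subset L_m$.
- $\mathrm{MC}_{\mathcal L}(\sigma)$ is the largest accumulation order of a member of $\mathcal L|\sigma$.
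- On every text for $L$, the language $L$ is eventually the least consistent language, and hence the only one of largest accumulation order.

### 2.2. Learning without procrastination

**Definition 2.1.** A learner $\Psi$ is

1. **procrastination-free** if $\Psi(\sigma)\in\mathcal L|\sigma$ for every data sequence $\sigma$;
2. **descriptive** if $\Psi(\sigma)$ is always a $\subseteq$-minimal member of $\mathcal L|\sigma$;
3. **conservative** if it keeps each conjecture until that conjecture is refuted;
4. **time efficient** if no learner converges at least as soon on every text and sooner on some text.

We define $\mathrm{PF}_{\mathcal L}(\sigma)$ and $\mathrm{DC}_{\mathcal L}(\sigma)$ like $\mathrm{MC}_{\mathcal L}(\sigma)$, but minimize over procrastination-free and descriptive learners, respectively.

Say that $\Psi$ **settles** at $\sigma$ if it has converged by time $|\sigma|$ on some text extending $\sigma$. The next fact is known (cf. [7,16]).

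**Lemma 2.1.** *A learner is time efficient if and only if it settles at every data sequence.*

**Proof.** If $\Psi$ settles everywhere, then any learner that is at least as fast agrees with $\Psi$ everywhere. If $\Psi$ does not settle at $\sigma$, follow a text extending $\sigma$ to the first later segment $\tau$ at which it does. Outputting $\Psi(\tau)$ already at the predecessor of $\tau$ speeds up convergence on some text and delays it on none. □

Thus time efficient learners are procrastination-free. A procrastination-free conservative learner is time efficient. It is also descriptive, since otherwise it would fail to identify a consistent proper subset of its conjecture.

## 3. General bounds

### 3.1. Upper bounds

**Proposition 3.1.** *Let $w$ be a string of length $n$, and let $k\ge1$.*

1. $n-1\le\mathrm{MC}_{P_k}(\langle w\rangle)\le kn-1$.
2. $\mathrm{PF}_{P_k}(\langle w\rangle)\le2\,\mathrm{MC}_{P_k}(\langle w\rangle)$.
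3. $\mathrm{DC}_{P_k}(\langle0^n\rangle)<(k+1)^{n+1}$.

**Proof.** Part 1: A chain of consistent patterns contains at most one pattern for each length and number of variables. The patterns $ux$, with $u$ a proper prefix of $w$, form a chain with $n$ members.

Part 2: Output the consistent language of largest accumulation order if it is unique, and output $L(x)$ otherwise. A unique maximizer remains one until it is refuted, and then the maximum drops. Only $L(x)$ has accumulation order $0$. So at most $\mathrm{MC}_{P_k}(\langle w\rangle)$ other languages are conjectured, each during one interval of time. Every mind change begins or ends such an interval.

Part 3: Keep a descriptive conjecture until it is refuted, and then choose another. This learner converges to a minimal consistent language that includes the target, hence to the target. It never repeats a conjecture. Every pattern consistent with $0^n$ is a word of length at most $n$ over $0$ and $k$ variables. □

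### 3.2. Lower bounds and convergence time

Our adversaries refute one candidate at a time, as in lower bounds for equivalence queries [2]. The following condition makes this possible.

**Definition 3.1.** A finite family $\mathcal F\subseteq\mathcal L|\sigma$ is **prime** at $\sigma$ if, for every nonempty $\mathcal F'\subseteq\mathcal F$, every $L\in\mathcal L|\sigma$ that includes $\bigcap\mathcal F'$ includes some member of $\mathcal F'$.

**Lemma 3.1.** *If $\mathcal F$ is prime at $\sigma$, then $\mathrm{DC}_{\mathcal L}(\sigma)\ge|\mathcal F|-1$.*

**Proof.** Suppose that at least two members of $\mathcal F$ are consistent with the current data, and that a descriptive learner conjectures $L$. Let $\mathcal F'$ consist of the consistent members other than $L$. By minimality, $L$ includes none of them. So there is a string in $\bigcap\mathcal F'\setminus L$. Presenting it forces a mind change and refutes at most one member of $\mathcal F$. □

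A bounded delay does not avoid these mind changes.

**Proposition 3.2.** *Let $\Phi$ be a procrastination-free conservative learner for $P_k$, and let $g:\mathbb N\to\mathbb N$ be nondecreasing. Suppose that $\Psi$ converges by time $g(t)$ on every text on which $\Phi$ converges at time $t$. Then for every data sequence $\sigma$, the learner $\Psi$ makes at least $\mathrm{DC}_{P_k}(\sigma)$ mind changes after $\sigma$ on some text.*

**Proof.** For a data sequence $\rho$, let $\rho^+$ be $\rho$ followed by $g(|\rho|)$ pauses. On a text for $\Phi(\rho)$ extending $\rho^+$, the learner $\Phi$ converges by time $|\rho|$. Hence $\Psi(\rho^+)=\Phi(\rho^+)$.

Define $\mathrm{pad}(\sigma)=\sigma^+$, and $\mathrm{pad}(\tau a)=(\mathrm{pad}(\tau)a)^+$ for $\tau$ extending $\sigma$. The learner that outputs $\Phi(\mathrm{pad}(\tau))$ on extensions $\tau$ of $\sigma$, and follows $\Phi$ elsewhere, is descriptive and identifies $P_k$. Each of its mind changes after $\sigma$ yields one of $\Psi$ on the padded text. □

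## 4. One-variable patterns

### 4.1. The cost of time efficiency

By Proposition 3.1, the optimal number of mind changes for $P_1$ after a string of length $n$ is $n-1$.

**Theorem 4.1.** *For every string $w$ of length $n$,*
$$3n/2-2\le\mathrm{PF}_{P_1}(\langle w\rangle)\le3n/2.$$
*The upper bound is achieved by a time efficient learner.*

**Proof.** *Lower bound.* For strings $u,v$, put $V(u,v)=|u|+|v|+\min(|u|,|v|)$. We show by induction on $|uv|$ that a procrastination-free learner conjecturing $uxv$ can be forced to make $V(u,v)$ further mind changes.

If exactly one of $u,v$ is nonempty, delete the constant next to $x$. Present a text for the resulting pattern until the learner conjectures it. This forces a mind change and lowers $V$ by one.

If both are nonempty, present the string $uv$. It refutes $uxv$, but it is consistent with both patterns obtained by deleting a constant next to $x$. The learner's new conjecture differs from one of these two. Present a text for that one until the learner conjectures it. This forces two mind changes and lowers $V$ by at most two.

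To start, write $w=uav$ with $a\in\Sigma$ and $|u|=\lfloor(n-1)/2\rfloor$, and present a text for $uxv$ until it is conjectured. Here $V(u,v)\ge3n/2-2$.

*Upper bound.* In the first phase, the learner outputs the least consistent language if there is one, and the default $x$ otherwise. The second phase begins when the least consistent pattern has the form $uxv$ with $u,v\in\Sigma^*$.

By symmetry assume $|u|\le|v|$. From then on, the consistent patterns are of the form $u'xv'$, where $u'$ is a prefix of $u$ and $v'$ a suffix of $v$. The possible lengths $i=|u'|$ and $j=|v'|$ are given by constraints $i\le A$, $j\le B$, $i+j\le T$, whose bounds never increase. The learner chooses
$$i=\min(A,T),\qquad i+j=\min(A+B,T).$$
This choice is descriptive, and it is kept until refuted. Neither $i$ nor $i+j$ increases, and each mind change lowers one of them. So the second phase has at most $2|u|+|v|\le\frac32(|uxv|-1)$ mind changes.

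Let $p_1,\dots,p_t$ be the successive least consistent patterns up to the start of the second phase. Reaching $p_t$ takes at most $2t-1$ mind changes. The difference $|p_i|-|p_{i+1}|$ is a positive multiple of the number of occurrences of $x$ in $p_{i+1}$. There are three cases.

- If $t=1$, the total is at most $1+\frac32(n-1)$.
- If $t\ge2$, then $|p_t|\le n-2t+3$. The total is at most $2t-1+\frac32(n-2t+2)\le3n/2$.
- If the second phase never begins, there are at most $n/2$ least patterns, and so at most $n$ mind changes.

The learner identifies $P_1$, since the target is eventually the least consistent language. It settles whenever it outputs a conjecture that it keeps until refuted. It also settles when it outputs the default, because after the further string $0$ only $x$ is consistent. By Lemma 2.1 it is time efficient. □

### 4.2. A descriptive learner with linearly many mind changes

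A string can be consistent with exponentially many one-variable patterns. The next lemma limits how many of them a learner has to try.

**Lemma 4.1.** *Let $p,q\in P_1$ each have $m$ occurrences of $x$. Suppose that $p(y_1)=q(z_1)$ and $p(y_2)=q(z_2)$ for nonempty strings $y_1,y_2,z_1,z_2$, where $y_1$ and $y_2$ differ in both their first and their last letters. Then $p=q(\alpha x\beta)$ for some $\alpha,\beta\in\Sigma^*$.*

**Proof.** Write $w_1=p(y_1)$ and $w_2=p(y_2)$. We may assume $\Delta=|y_2|-|y_1|\ge0$. Comparing lengths gives $|z_2|-|z_1|=\Delta$. For $0\le i\le m$, call a position $t$ of $w_1$ **$i$-bad** if $w_1[t]\ne w_2[t+i\Delta]$.

Let the $i$-th copy of $y_1$ in $w_1$ occupy $[a_i,b_i]$, and put $b_0=0$ and $a_{m+1}=|w_1|+1$. For $1\le i\le m$, the position $a_i$ is $(i-1)$-bad and $b_i$ is $i$-bad. For $0\le i\le m$, no position strictly between $b_i$ and $a_{i+1}$ is $i$-bad.

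Let $\alpha$ and $\beta$ be the longest common prefix and suffix of $z_1,z_2$. Let $a'_i$ be the first position of the $i$-th copy of $z_1$ plus $|\alpha|$, and let $b'_i$ be its last position minus $|\beta|$. Put $b'_0=0$ and $a'_{m+1}=|w_1|+1$. No position strictly between $b'_i$ and $a'_{i+1}$ is $i$-bad. In particular $a'_1\le a_1$.

The number $e=(b'_i-a'_i)-(b_i-a_i)$ does not depend on $i$. Suppose $e<0$. If $a'_i\le a_i$, then $b'_i<b_i$, and since $b_i$ is $i$-bad, $a'_{i+1}\le b_i<a_{i+1}$. Induction gives $a'_{m+1}<a_{m+1}$, a contradiction.

So $e\ge0$. Hence $z_1=\alpha y'_1\beta$ and $z_2=\alpha y'_2\beta$, where $y'_1,y'_2$ are nonempty and differ in their first and last letters. We may now exchange the roles of $p$ and $q(\alpha x\beta)$, which gives $e=0$ and $a_1=a'_1$.

If $a_i=a'_i$, then $b_i=b'_i$. For $i<m$ it follows that $a_{i+1}=a'_{i+1}$, since each is the first $i$-bad position after $b_i$. Thus $p$ and $q(\alpha x\beta)$ arise from $w_1$ by replacing the same intervals with $x$. □

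**Theorem 4.2.** *There is a conservative descriptive learner for $P_1$ that makes fewer than $4n$ mind changes on every text whose first string has length $n$.*

**Proof.** Let $\ell$ be the length of the shortest string seen. Let $a$ and $b$ be the lengths of the longest common prefix and suffix of the data. Initially, and whenever its conjecture is refuted, the learner proceeds as follows.

1. If $a+b\ge\ell$, it chooses a consistent pattern $uxv$ of length $\ell$ with $u,v\in\Sigma^*$. This pattern is descriptive because it has maximum length.
2. Otherwise, let $u,v$ be the longest common prefix and suffix. It chooses a descriptive $p$ with $L(p)\subseteq L(uxv)$.

This learner identifies $P_1$, as in Proposition 3.1(3). At most $3n-1$ strings lower one of $a,b,\ell$. Consider a string $w$ that lowers none of them but refutes the conjecture $p$. Then $p$ was chosen by rule 2, and its maximal constant prefix and suffix are exactly $u$ and $v$.

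The values of $x$ in the earlier data therefore do not all have the same first letter, and they do not all have the same last letter. It follows that two of them differ in both letters.

Let $x$ occur $m$ times in $p$. Suppose that a pattern $q$ with $m$ occurrences is still consistent, say $w=q(z)$. By Lemma 4.1, $p=q(\alpha x\beta)$. Since $|w|\ge\ell\ge|p|$, we have $|z|>|\alpha\beta|$. Since $w$ begins with $u$ and ends with $v$, the string $z$ begins with $\alpha$ and ends with $\beta$. Thus $w\in L(p)$, a contradiction.

So after $w$, no pattern with $m$ occurrences is consistent. This can happen only once for each $m\le n$. □

## 5. Two-variable patterns

With a second variable, a pattern $py$ constrains only a prefix of a string. One string can then satisfy many such patterns, each on a different scale.

**Theorem 5.1.** *For $n\ge2$, we have $\mathrm{DC}_{P_2}(\langle0^n\rangle)\ge2^{n-2}-1$.*

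**Proof.** Let $\mathcal F$ consist of the languages $L(py)$, where $p\in\{0,x\}^+$ begins and ends with $x$ and $|p|\le n-1$. These are $2^{n-2}$ distinct languages containing $0^n$. By Lemma 3.1 it suffices to show that $\mathcal F$ is prime.

Let $q\in P_2$ be consistent with $0^n$, so that $|q|\le n$ and $q$ has no constant other than $0$. Suppose that $L(q)$ includes none of the members $L(p_1y),\dots,L(p_Ny)$. Starting from a string $\alpha_0$ that begins with $1$, define
$$X_i=\alpha_{i-1}1^{2n|\alpha_{i-1}|},\qquad\alpha_i=p_i(X_i),\qquad W=\alpha_N.$$
The string $W$ begins and ends with $1$ and has every $\alpha_i$ as a prefix. So every proper extension of $W$ lies in all the $L(p_iy)$. We find such an extension outside $L(q)$. We take $\alpha_0=1$ except in Case 6.

*Case 1: $q$ begins or ends with $0$.* Take $W1$.

*Case 2: every variable of $q$ is repeated.* Then $L(q)$ has at most $\ell|\Sigma|^{\ell/2}$ strings of length $\ell$. For large $\ell$, this is less than the number of extensions of $W$ of that length.

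In the remaining cases, write $q=ryr'$ with $r,r'\in\{0,x\}^*$, renaming variables if necessary. If the last symbol of $q$ occurs only once, choose it as $y$. Thus if $r'$ is nonempty, it ends with $x$, and $x$ is repeated in $q$.

*Case 3: $r$ and $r'$ are nonempty.* Then $q$ begins and ends with $x$. Take $W0^{|W|}$, which has no nonempty proper prefix that is also a suffix.

*Case 4: $r$ is empty and $r'$ is not.* Take $W1^{n|W|}0^n1$, and suppose that it has a suffix $r'(z)$. We cannot have $z=1$, since $r'(1)$ contains two ones and is shorter than $n$. So $z$ ends with $01$, and the first copy of $z$ must end inside $W$. Then $|z|\le|W|$ and $|r'(z)|>n|W|$, which is impossible.

Now let $r'$ be empty. Since $L(q)\ne\Sigma^+$, the word $r$ is nonempty, and it begins with $x$.

*Case 5: $r=x0^c$.* No $p_i$ contains $0^c$, since otherwise $L(p_iy)\subseteq L(q)$. Every $X_i$ begins and ends with $1$, so by induction $W1$ does not contain $0^c$. Take $W1$.

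*Case 6: $x$ is repeated in $r$.* Let $\alpha_0=10^n$. We show by induction that $\alpha_i1^\infty$ has no prefix of the form $r(z)$. It follows that $W1\notin L(q)$.

For $i=0$, the value $z=1$ fails as in Case 4. Any longer $z$ begins with $10$, which occurs only once in $\alpha_01^\infty$.

For the inductive step, write $\alpha=\alpha_{i-1}$, $X=X_i$ and $p=p_i$. Suppose that $r(z)$ is a prefix of $p(X)1^\infty$. By induction it is not a prefix of $X$. Hence $n|z|>|X|$, and $z$ begins with $\alpha1^{|\alpha|}$.

Since $\alpha$ contains a zero and $p$ ends with $x$, a zero of $p(X)1^\infty$ that is followed by $|\alpha|$ ones must be the last zero of a substituted copy of $X$. So every occurrence of $z$ starts where such a copy starts.

Let $r$ begin with $x0^cx$. Then $z0^c$ is the image of a prefix of $p$. Since $X$ ends with $1$, we get $z=\rho(X)$ for a nonempty prefix $\rho$ of $p$. The strings $X$ and $0$ begin with different letters, and both contain a zero. Therefore $r(\rho)$ is a prefix of $p$. This gives $L(py)\subseteq L(ry)$, a contradiction. □

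## 6. Patterns with three or more variables

Theorem 5.1 does not imply a lower bound for $P_k$, because a learner with more variables has more conjectures available. We construct a new prime family from patterns $py$, where $p$ has $k-1$ variables and no constants. We arrange that no factor of $p$ is a substitution instance of a long word with fewer variables.

Fix $k\ge3$ and put $j=k-1$. In this section, words may be over any finite alphabet. When a word is used in a pattern, its letters are read as variables, and $y$ is always a new variable.

### 6.1. Avoidance and codes

An **image** of a word $D$ is a word $\varphi(D)$, where $\varphi$ is a morphism that erases no letter. A word **encounters** $D$ if it has an image of $D$ as a factor. A nonempty word is **doubled** if each of its letters occurs at least twice. The first lemma is standard in pattern avoidance (cf. [12, Chapter 3]).

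**Lemma 6.1.** *For an integer $c\ge1$, a word with at most $i$ distinct letters and length at least $2^ic$ has a doubled factor of length at least $c$.*

**Proof.** If the word is not doubled, cut it at a letter that occurs once. One side has at most $i-1$ distinct letters and length at least $2^{i-1}c$. Apply induction. □

Fix an alphabet of size $s\ge2$ and a number $\lambda$ with $\sqrt s<\lambda<s$. The **weight** of a set $B$ of nonempty words over this alphabet is $\sum_{\beta\in B}\lambda^{1-|\beta|}$. A word **avoids** $B$ if it has no factor in $B$.

Let $D$ be doubled with at most $k$ distinct letters, and let the letter $x$ occur $m_x$ times. The images of $D$ have weight at most
$$\lambda\prod_x\sum_{\ell\ge1}s^\ell\lambda^{-\ell m_x}\le\kappa\lambda^{-|D|},\qquad\text{where }\kappa=\lambda\Big(\frac{s}{1-s/\lambda^2}\Big)^k.\tag{1}$$

An **$(R,t)$-code** for an alphabet $\Gamma$ is a morphism $h$ that maps each letter of $\Gamma$ to a **block** of length $2Rt$, such that no word of length $t$ occurs in the blocks of two different letters or twice in one block. We divide each block into $R$ **slots** of length $2t$.

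The next proof is a known counting argument (cf. [3,14,15]).

**Lemma 6.2.** *Let $B$ have weight less than $s-\lambda$.*

1. *For every $m$, at least $\lambda^m$ words of length $m$ avoid $B$.*
2. *For every $\Gamma$ and $R$, and all large $t$, there is an $(R,t)$-code for $\Gamma$ whose blocks avoid $B$.*

**Proof.** For part 2, put $M=2Rt|\Gamma|$. Let $a_m$ count the words of length $m$ that avoid $B$ and have no repeated factor of length $t$, with $a_m=0$ for $m<0$. We show by induction that $a_{m+1}\ge\lambda a_m$ for $0\le m<M$.

If a one-letter extension of a counted word is not counted, then it ends with a member of $B$ or with a repeated factor of length $t$. In the latter case, it is determined by its first $m+1-t$ letters and the position of the earlier occurrence. Hence
$$a_{m+1}\ge sa_m-\sum_{\beta\in B}a_{m+1-|\beta|}-Ma_{m+1-t}\ge\Big(s-\sum_{\beta\in B}\lambda^{1-|\beta|}-M\lambda^{1-t}\Big)a_m.$$
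For large $t$, this is at least $\lambda a_m$. Cut a counted word of length $M$ into $|\Gamma|$ blocks. Part 1 follows from the same calculation without the condition on repeated factors. □

Codes let us turn a match on strings into a morphism between patterns. Markers are used for this purpose, for erasing patterns, in [8].

**Lemma 6.3.** *Let $h$ be an $(R,t)$-code, let $|D|\le R-2$, and let an image $\varphi(D)$ be a factor of $h(P)$. There is a morphism $\psi$, possibly erasing, with the following properties.*

1. *$\psi(D)$ is a factor of $P$, and $\psi(D)=P$ if $\varphi(D)=h(P)$.*
2. *Every nonempty factor of $D$ erased by $\psi$ is encountered by a product of two blocks.*

**Proof.** Fix an occurrence of $\varphi(D)$. The images of the symbols of $D$ have $|D|+1<R$ endpoints. So for some $r$, no endpoint lies in the interior of the $r$-th slot of any block. Call the word in the $r$-th slot of $h(a)$ the **mark** of $a$.

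Any occurrence of a mark in $h(P)$ has $t$ consecutive letters within one block. These determine the letter coded by the block and the position within it. So the mark of $a$ occurs only as the $r$-th slot of a block $h(a)$.

Let $\psi(x)$ list, in order of occurrence, the letters whose marks occur in $\varphi(x)$. No mark is cut by an endpoint, so part 1 holds. The image under $\varphi$ of an erased factor contains no mark, and hence no whole block. This gives part 2. □

### 6.2. Rigid words

Take $s=j$, and fix $\lambda$ with $\max(j-1,\sqrt j)<\lambda<j$. Let $B_0$ consist of the images over $j$ letters of all doubled words that have fewer than $j$ distinct letters and length at least $c$. By (1), the weight of $B_0$ is at most $\kappa\sum_{\ell\ge c}((j-1)/\lambda)^\ell$. Choose $c$ so that this is less than $j-\lambda$. Define
$$f(1)=2^{j+1}c,\qquad f(i+1)=2^jf(i)^2.$$

**Definition 6.1.** A nonempty word is **rigid** if, for every $1\le i<j$, each doubled word with $i$ distinct letters that it encounters has length less than $f(i)$.

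**Examples.**

1. A single letter is rigid. If $P$ is rigid and $z$ is a new letter, then $Pz$ is rigid, because an image of a doubled word cannot contain a letter exactly once.
2. A nonempty product of two words over $j$ letters that avoid $B_0$ is rigid. Indeed, suppose that it encounters a word with fewer than $j$ distinct letters and length at least $f(1)$. Then one of its two parts encounters a factor of that word of length at least $2^jc$. By Lemma 6.1, this part has a factor in $B_0$.

We now show that certain operations preserve rigidity. It is essential that they preserve the same function $f$.

**Lemma 6.4.** *Let $D$ be doubled, with $i\le j$ distinct letters and $|D|\ge f(i)$. Let $\psi$ be a morphism such that $\psi(D)$ is a factor of a rigid word, and every nonempty factor of $D$ erased by $\psi$ is encountered by a rigid word. Then $i=j$, and $\psi$ erases all letters of $D$ or none.*

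**Proof.** Suppose that $\psi$ erases some letters but not all. Deleting them leaves a doubled word that has at most $i-1$ distinct letters and is encountered by a rigid word. So fewer than $f(i-1)$ symbols remain.

These symbols separate at most $f(i-1)$ erased factors. Each erased factor has at most $i-1$ distinct letters, so by Lemma 6.1 it is shorter than $2^jf(i-1)$. Thus $|D|<2^jf(i-1)^2=f(i)$, a contradiction.

In both remaining cases a rigid word encounters $D$, so $i=j$. □

Given words $P$ and $p$, rename their letters so that the alphabets are disjoint, and let $x$ be the first letter of $p$. The **merge** $P*p$ is obtained from $p$ by replacing every occurrence of $x$ with $Px$. It has $P$ as a prefix and is an image of $p$. Hence
$$L((P*p)y)\subseteq L(Py)\cap L(py).\tag{2}$$

**Lemma 6.5.** *Let $P$ and $p$ be rigid.*

1. *$P*p$ is rigid.*
2. *Let $A$ have at most $j$ distinct letters and a doubled factor of length at least $f(j)$. If an image of $A$ is a prefix of $P*p$, then an image of $A$ is a prefix of $P$ or of $p$.*

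**Proof.** Let $D$ be doubled, with $i\le j$ distinct letters and $|D|\ge f(i)$. Suppose that an image $\varphi(D)$ is a factor of $P*p$. Let $\psi$ be $\varphi$ followed by deletion of the letters of $P$. Then $\psi(D)$ is a factor of $p$, and every erased factor is encountered by $P$. By Lemma 6.4, $i=j$, which proves part 1.

For part 2, let $\varphi(A)$ be a prefix of $P*p$, and apply this argument to the doubled factor of $A$. That factor has $j$ distinct letters, so it contains every letter of $A$. If $\psi$ erases all of them, then $\varphi(A)$ is a prefix of $P$. If it erases none, then $\psi(A)$ is an image of $A$ and a prefix of $p$. □

**Lemma 6.6.** *For every rigid word $P$, there is a word $K$ over $j$ letters with the following properties. An image of $P$ is a prefix of $K$, and for every $m$, there are at least $\lambda^m$ words $\pi$ of length $m$ over these letters such that $K\pi$ is rigid.*

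**Proof.** Put $R=2^jf(j)+2$. By Lemma 6.1, a word that is not rigid encounters a doubled word $D$ with $i<j$ distinct letters and $f(i)\le|D|\le R-2$. Call such a $D$ an **obstruction**.

Let $z$ be a new letter. By Lemma 6.2, choose an $(R,t)$-code $h$ for the letters of $Pz$ whose blocks avoid $B_0$. Put $K=h(Pz)$ and $G=h(z)$. Lemmas 6.3 and 6.4, together with the two examples, show that $K$ encounters no obstruction. So $K$ is rigid.

Add to $B_0$ the factors of $G$ of length $t$. This adds weight at most $2Rt\lambda^{1-t}$, so the total remains below $j-\lambda$ if $t$ was chosen large enough. At least $\lambda^m$ words $\pi$ of length $m$ avoid the enlarged set.

For such a $\pi$, suppose that $K\pi$ contains an image $\varphi(D)$ of an obstruction. Both $K$ and $G\pi$ are rigid, so this occurrence contains the whole block $G$. Since $|D|+1<R$, some slot of $G$ lies inside the image of one symbol of $D$. As $D$ is doubled, the word in this slot occurs twice in $K\pi$.

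But any occurrence of that word has $t$ consecutive letters inside $\pi$ or inside a block. The first is excluded by the choice of $\pi$. The second forces the occurrence to be the original slot, since $z$ occurs only once in $Pz$. This contradiction shows that $K\pi$ is rigid. □

### 6.3. The lower bound

The next lemma says that inclusions of a language $L(Py)$, with $P$ rigid, come from substitutions whenever the including pattern is long. The threshold does not depend on $P$.

**Lemma 6.7.** *There is a constant $C$ with the following property. Let $P$ be rigid, and let $q\in P_k$ satisfy $L(Py)\subseteq L(q)$ and $|q|\ge C$. Then $q=Ay'$, where $y'$ is a variable not occurring in $A$, the word $A$ has no constants and has a doubled factor of length at least $f(j)$, and an image of $A$ is a prefix of $P$.*

**Proof.** The language $L(Py)$ contains a string of zeros and a string of ones, so $q$ has no constants.

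Put $C=2^{2k+1}df(j)$, where the integer $d$ is chosen below. By Lemma 6.1, the prefix of $q$ of length $C$ has a doubled factor $D$ with $|D|\ge2^{k+1}df(j)$. Let $B_1$ consist of the images over $\{0,1\}$ of the doubled factors of $D$ of length at least $d$.

Use (1) with alphabet size $2$ and parameter $3/2$, and let $\kappa'$ be the resulting constant. Then $B_1$ has weight at most $C^2\kappa'(2/3)^d$. Since $C$ is linear in $d$, we can fix $d$, independently of $P$ and $q$, so that this is less than $1/2$.

By Lemma 6.2, there is a binary $(|q|+2,t)$-code $h$ for the letters of $Py$ whose blocks avoid $B_1$. The string $h(Py)$ lies in $L(q)$. So Lemma 6.3 gives a morphism $\psi$ with $\psi(q)=Py$.

Every factor of $D$ erased by $\psi$ is shorter than $2^{k+1}d$. Otherwise a single block would encounter a factor of $D$ of length at least $2^kd$, and by Lemma 6.1 it would not avoid $B_1$. Hence at least $f(j)$ symbols of $D$ are not erased.

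These symbols form a doubled word. Its image cannot contain $y$, so $P$ encounters it. By rigidity, it has at least $j$ distinct variables. The variable $y'$ whose image contains $y$ occurs only once in $q$, so it is not among them. This accounts for all $k=j+1$ variables of $q$. Thus $\psi$ erases nothing, $y'$ is the last symbol of $q$, and the conclusion follows. □

**Theorem 6.1.** *For every fixed $k\ge3$,*
$$(k-1)^{n-o(n)}\le\mathrm{DC}_{P_k}(\langle0^n\rangle)<(k+1)^{n+1}.$$

**Proof.** The upper bound is Proposition 3.1(3). For the lower bound, we first deal with the short patterns that Lemma 6.7 does not cover. For rigid $P$, let
$$Q(P)=\{q\in P_k:\ |q|<C\text{ and }L(Py)\subseteq L(q)\}.$$
Up to renaming, all these sets lie in one finite set. Choose a rigid word $\widehat P$ for which $Q(\widehat P)$ has maximum size. For every rigid $P$, the merge $\widehat P*P$ is rigid, and by (2) the set $Q(\widehat P*P)$ includes both $Q(\widehat P)$ and $Q(P)$. By maximality,
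$$Q(P)\subseteq Q(\widehat P)\quad\text{for every rigid }P.\tag{3}$$

Apply Lemma 6.6 to $\widehat P$ to obtain $K$, which does not depend on $n$. For $n>|K|$, let $\mathcal F$ consist of the languages $L(K\pi y)$, where $K\pi$ is a rigid word of length $n-1$ over the $j$ letters. Every member belongs to $P_k$, contains $0^n$, and is included in $L(\widehat Py)$. Allowing for renamings,
$$|\mathcal F|\ge\lambda^{n-1-|K|}/j!.$$

We show that $\mathcal F$ is prime. Let $q\in P_k$, and suppose that $L(q)$ includes the intersection of members $L(p_1y),\dots,L(p_Ny)$. Put
$$P=(\cdots(p_1*p_2)*\cdots)*p_N.$$
Then $P$ is rigid by Lemma 6.5(1), and $L(Py)\subseteq L(q)$ by (2).

If $|q|<C$, then (3) gives $L(\widehat Py)\subseteq L(q)$. So $L(q)$ includes every member of $\mathcal F$.

If $|q|\ge C$, write $q=Ay'$ as in Lemma 6.7. By repeated use of Lemma 6.5(2), an image of $A$ is a prefix of some $p_i$. So $L(p_iy)\subseteq L(q)$.

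Lemma 3.1 now gives $\mathrm{DC}_{P_k}(\langle0^n\rangle)=\Omega(\lambda^n)$. Since $\lambda$ may be arbitrarily close to $k-1$, the theorem follows. □

Combining the lower bounds with Propositions 3.1 and 3.2 gives the following trade-off.

**Corollary 6.1.** *Fix $k\ge2$, and let $\Psi$ be a learner for $P_k$ that makes at most $2^{o(n)}$ mind changes after $\langle0^n\rangle$; this includes every learner that attains $\mathrm{MC}_{P_k}$ after these data. Then the convergence time of $\Psi$ is not bounded by any function of the convergence time of any procrastination-free conservative learner for $P_k$.*

### 6.4. Unrestricted patterns

The proof of Theorem 6.1 uses the bound on the number of variables. For PATTERN we prove a lower bound for a narrower class of learners. Following the usage of [13], an **Angluin-style** learner always outputs a descriptive pattern of maximum length, breaking ties arbitrarily. For comparison, the chain argument of Proposition 3.1 shows that $O(n^2)$ mind changes suffice for PATTERN after a string of length $n$.

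**Proposition 6.1.** *Let $n=3m+1$. Every Angluin-style learner for PATTERN can be forced to make $2^m-1$ mind changes by binary strings of length at least $n$ and less than $4n/3$.*

**Proof.** For $A\subseteq\{1,\dots,m\}$, let $q_A=z_0E_1z_1\cdots E_mz_m$, where $E_i=x_ix_i$ if $i\in A$, and $E_i=x_ix'_i$ otherwise. Present all binary strings of length $n$ in $L(q_{\{1,\dots,m\}})$. The consistent patterns of length $n$ are then exactly the $q_A$. As long as no shorter string appears, the learner outputs some $q_A$ with $A$ maximal among the consistent sets. It therefore suffices to find, for each nonempty $A$, a string of the stated length that lies outside $L(q_A)$ but in $L(q_B)$ for all $B\not\supseteq A$.

Let $A=\{a_1<\dots<a_r\}$ and $t_h=3a_h+h-2$. Take a binary string $w$ of length $n+r-1$ in which positions $t$ and $t+1$ differ exactly when $t\in\{t_1,\dots,t_r\}$.

In a match of $q_A$ with $w$, induction shows that the image of $E_{a_h}$ starts no earlier than $t_h$. Being a square, it ends no earlier than $t_h+2$. This would require $|w|\ge n+r$, so $w\notin L(q_A)$.

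Match $q_B$ from left to right, using single letters. Whenever a square would start at some $t_h$, lengthen the preceding $z_i$ by one letter. Each $t_h$ causes at most one such delay. If all $r$ do, then the delay at $t_h$ occurs at $E_{a_h}$, so $A\subseteq B$. Otherwise the total delay is at most $r-1$, and the match succeeds. □

## 7. Summary and future work

We have compared mind change optimal pattern learners with learners that do not procrastinate. For one-variable patterns, time efficiency costs a factor of $3/2$, up to an additive constant, and descriptive learning costs a constant factor. For every fixed number $k\ge2$ of variables, consistency alone costs at most a factor of two, but descriptive learning turns a linear number of mind changes into an exponential one. In particular, for these classes no consistent and conservative learner comes close to the bound given by accumulation order.

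Several questions remain open. For $k\ge3$ we have located the base of the exponential between $k-1$ and $k+1$, and we do not know its exact value. The choice of $\widehat P$ gives no effective bound on the $o(n)$ term. The adversaries of Theorems 5.1 and 6.1 use very long strings, and it would be useful to know what happens when all strings have length polynomial in $n$. Finally, Proposition 6.1 covers only Angluin-style learners. We have not determined whether every descriptive learner for PATTERN over a fixed alphabet needs superpolynomially many mind changes.
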